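\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\capa}{cap}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A capacity law for optimal control of unstable ensembles\\ of discrete-time systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuum of unstable systems sharing one input can in general not be stabilised, even if its finite subensembles can. We determine what optimal control achieves in this situation. The parameter ranges over a cube, with a distribution that dominates a positive multiple of Lebesgue measure. The system matrices are Lipschitz in the parameter and have no common eigenvalue outside the unit disc, and their eigenvalues fill a set $\Sigma$ of maximal modulus $\rho>1$. For linear ensembles, the optimal quadratic cost over a horizon $N$ after an impulse in the input channel is $\capa(\Sigma\cup\D_1)^{2N+o(N)}$, where $\capa$ is logarithmic capacity and $\D_R$ is the closed disc of radius $R$. For arbitrary continuous initial states, we characterise the upper growth rate by analytic continuation. Both results hold for all single-input ensembles with stabilisable members, and for almost every input matrix if there are several inputs. For nonlinear ensembles with such a linearisation, a saturating quadratic cost and a discount factor $\beta$, the infinite horizon value after an impulse of size $\varepsilon$ is $\varepsilon^{\alpha+o(1)}$, where $\alpha=\log(1/\beta)/\log\capa(\Sigma\cup\D_R)$ and $R=\max\{\beta^{-1/2},\rho^{1/2}\}$. We prove this for every smooth nonlinearity if $\beta\rho\le1$, and for almost every one if $\beta\rho>1$ and $\rho$ itself is a simple, strictly dominant eigenvalue of some member.
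\end{abstract}

\section{Introduction}

In ensemble control, one input signal is broadcast to a family of systems indexed by a parameter $\theta$ \cite{LK}. A natural objective is the cost averaged over a distribution $\mu$ of the parameter \cite{S}. For discrete-time systems and a fixed finite horizon, Fiedler and Scagliotti \cite{FS} proved that optimal inputs exist and that replacing $\mu$ by empirical measures is consistent, and they named the infinite horizon and min-max problems as next steps. The sampling error on a fixed horizon has been studied in continuous time in \cite{MM,AMS}.

On long horizons, instability separates a continuum from its samples. A finite linear ensemble is a finite-dimensional system, and under a Hautus condition it can be stabilised \cite{GKR}. Its optimal cost is then bounded in the horizon and quadratic in the initial state. For a continuum of unstable systems both properties can fail. This raises two questions. How fast does the optimal cost grow with the horizon? And how does the infinite horizon value behave near the equilibrium?

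In this work, we answer these questions under the regularity conditions of Assumption~\ref{as:basic} and a nondegeneracy condition on the inputs. The latter holds for all single-input ensembles with stabilisable members, and for almost every input matrix otherwise, cf.\ Lemma~\ref{lem:concrete}. Let $\Sigma$ be the set of all eigenvalues of the linearised members and $\rho>1$ their largest modulus.

For linear dynamics, Theorem~\ref{thm:linear} gives the upper exponential growth rate of the optimal quadratic cost for every continuous initial state. After an impulse in the common input, the square root of the cost grows at the rate $\capa(\Sigma\cup\D_1)$. For example, if $\Sigma=[0,2]$, this rate is $9/8$, whereas no input chosen independently of the horizon has an upper rate below $2$, cf.\ Corollary~\ref{cor:fixed}.

For nonlinear dynamics and a discounted, saturating quadratic cost, Theorem~\ref{thm:nonlinear} gives the exponent with which the infinite horizon value vanishes at the equilibrium. There is a transition when the discount factor $\beta$ crosses $1/\rho$. Up to this point, the linearisation predicts the exponent for every smooth nonlinearity. Beyond it, and provided that $\rho$ is a simple, strictly dominant eigenvalue of some member, almost every nonlinearity enlarges the disc in the capacity formula from radius $\beta^{-1/2}$ to radius $\rho^{1/2}$. Neither sampling nor linearising then gives the right order of magnitude in general, however small the disturbance. For the logistic ensemble of Example~\ref{ex:logistic}, the true exponent is $1$, the linearisation gives about $1.27$, and finite samples give $2$.

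The link between linear ensembles and polynomial approximation is well established for reachability questions \cite{HS,DS}. Capacity governs the norms of monic polynomials in an operator \cite{Ha}, and it was used in \cite{O} to bound the control energy of a single system. For the scalar ensemble $x_+=\theta x+u$, $x_0=1$, without a running state cost, the impulse formula amounts to the classical root asymptotics of orthogonal polynomials \cite{ST}. Our treatment of general initial states adapts the proof of the Bernstein--Walsh theorem \cite[Section~6.3]{R} and the standard construction of polynomial approximants from H\"ormander's estimate \cite{Ho}. To our knowledge, the resulting growth law for ensembles and the nonlinear scaling law are new.

\emph{Outline} Section~\ref{sec:prelim} fixes the setting and collects the tools from potential theory and probability. Section~\ref{sec:linear} treats linear ensembles on long finite horizons, and Section~\ref{sec:nonlinear} treats nonlinear ensembles on the infinite horizon. Section~\ref{sec:conclusion} describes what remains open.

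\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for Euclidean norms, $\D_R=\{z\in\C:|z|\le R\}$, and $\|P\|_E=\max_{z\in E}|P(z)|$. The set of polynomials of degree at most $N$ with coefficients in $\R^m$ is $\cP_N$. Constants $c,C>0$ may change from line to line. They may depend on the data and on fixed auxiliary numbers, but not on the horizon $N$, the parameter $\theta$, the input, or the size $\varepsilon$ of the initial state. The same applies to the threshold in ``for large $N$''. Given $N$, a statement holds \emph{for most $\theta$} if it holds outside a set of $\mu$-measure at most $e^{-\sqrt N}$.

\subsection{Setup}
Let $\Theta=[0,1]^d$, or any other box, and let $\mu$ be a Borel probability measure on $\Theta$. We study the ensemble
\begin{equation}\label{eq:nonlin}
 x_{t+1}=f(x_t,u_t,\theta),\qquad x_t\in\R^n,\quad u_t\in\R^m,
\end{equation}
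near a common equilibrium at the origin, together with its linearisation
\begin{equation}\label{eq:lin}
 x_{t+1}=A(\theta)x_t+B(\theta)u_t .
\end{equation}
The input does not depend on $\theta$. Initial states are described by a \emph{profile}, that is, a continuous map $\xi\colon\Theta\to\R^n$ which is not identically zero. We call $\xi=B(\cdot)v$ with $v\in\R^m\setminus\{0\}$ an \emph{impulse}. It is the state of \eqref{eq:lin} after one erroneous input $v$ at rest. Let $\Sigma$ be the union of the spectra of all $A(\theta)$, and let $\rho=\max_{z\in\Sigma}|z|$. The following assumption is in force throughout.

\begin{assumption}\label{as:basic}
The measure $\mu$ is at least a positive multiple of Lebesgue measure on $\Theta$. The map $A$ is Lipschitz, $B$ is continuous, and $\rho>1$. No number of modulus greater than one is an eigenvalue of all $A(\theta)$.
\end{assumption}

For a vector polynomial $P(z)=\sum_k z^kv_k$, put $P[\theta]=\sum_kA(\theta)^kB(\theta)v_k$. We encode the inputs $u_0,\dots,u_{N-1}$ by $P_u(z)=\sum_{t<N}z^{N-1-t}u_t\in\cP_{N-1}$. The solution of \eqref{eq:lin} starting at $\xi$ then satisfies
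\begin{equation}\label{eq:final}
 x_N=A(\theta)^N\xi(\theta)+P_u[\theta].
\end{equation}
The next estimate controls intermediate states by the two endpoints, without any spectral gap.

\begin{lemma}\label{lem:twopoint}
Let $M$ range over a bounded set of $n\times n$ matrices. If $p_{t+1}=Mp_t+b_t$ for $0\le t<N$, then
\[
 \max_{t\le N}|p_t|\le CN^n\big(|p_0|+|p_N|+\max_{t<N}|b_t|\big).
\]
The term $|p_N|$ can be omitted if the spectral radius of $M$ is at most one.
\end{lemma}
\begin{proof}
After a unitary change of basis, $M$ is upper triangular. We estimate the coordinates from the last to the first. Each solves a scalar recursion whose forcing consists of a component of $b_t$ and of coordinates already estimated. Solve it forwards from time $0$ if its multiplier has modulus at most one, and backwards from time $N$ otherwise. In both cases it is bounded by its boundary value plus $N$ times the largest forcing.
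\end{proof}

In particular, the choice $M=A(\theta)/\rho$ gives
\begin{equation}\label{eq:powers}
 \|A(\theta)^k\|\le C(1+k)^n\rho^k .
\end{equation}

\subsection{Background from potential theory}
Let $E\subset\C$ be a finite union of compact connected sets, none of which is a point. Its Green function $g_E$ is continuous, nonnegative and subharmonic on $\C$. It is positive and harmonic on the unbounded component of $\C\setminus E$, and zero elsewhere. The \emph{logarithmic capacity} is defined by $g_E(z)=\log|z|-\log\capa E+o(1)$ as $z\to\infty$, see \cite{R}. Every polynomial $P(z)=z^Nv_N+\dots+v_0$ satisfies
\begin{equation}\label{eq:BW}
 |P(z)|\le\|P\|_E\,e^{Ng_E(z)},\qquad |v_N|(\capa E)^N\le\|P\|_E,\qquad \|P'\|_E\le CN^2\|P\|_E .
\end{equation}
The first inequality is Bernstein's lemma \cite[Theorem~5.5.7]{R}, and the second follows from it as $z\to\infty$. The third is Pommerenke's inequality \cite{P}, applied to each connected piece. All three extend to vector coefficients by taking scalar products.

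We also need H\"ormander's theorem \cite[Theorem~4.4.2]{Ho}. If $\varphi$ is subharmonic on $\C$ and the right-hand side below is finite, then $\bar\partial w=b$ has a solution with
\begin{equation}\label{eq:hormander}
 \int_\C|w|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\C|b|^2e^{-\varphi},
\end{equation}
where both integrals are with respect to area. We apply these facts to the sets
\[
 E_R=\Sigma\cup\D_R,\qquad R\ge1 .
\]

\begin{lemma}\label{lem:sets}
The set $E_R$ is a finite union of compact connected sets, none of which is a point. If $R<\rho$, then $R<\capa E_R\le\rho$, and the second inequality is strict unless $\Sigma$ contains the circle $|z|=\rho$.
\end{lemma}
\begin{proof}
Since $\Theta$ is connected, the number of eigenvalues of $A(\theta)$ in a relatively open and closed subset of $\Sigma$ does not depend on $\theta$. Hence $\Sigma$ has at most $n$ components, and a one-point component is an eigenvalue of all $A(\theta)$. Such a point lies in $\D_1$, which proves the first claim.

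Let $R<\rho$. On $\C$ we have $\log^+(|z|/\rho)\le g_{E_R}(z)\le\log^+(|z|/R)$, so $R\le\capa E_R\le\rho$. If one of these two bounds on the capacity is attained, the maximum principle and continuity give equality in the corresponding bound on $g_{E_R}$ for all $|z|\ge\rho$. On the circle $|z|=\rho$, however, $g_{E_R}$ vanishes exactly at the points of $\Sigma$, and there is at least one such point. This excludes the first case, and in the second it forces the circle to lie in $\Sigma$.
\end{proof}

\subsection{Random perturbations}\label{sec:random}
To give a meaning to ``almost every'' ensemble, we use a smooth random field. Fix a smooth function $\phi$ with support in the open unit cube which equals one on the concentric cube of half the side length. Let $\phi_Q$ be its rescaled copy on a dyadic cube $Q$. For an arbitrary amplitude $a>0$, put
\begin{equation}\label{eq:field}
 \omega(\theta)=a\sum_{k\ge1}e^{-k^2}\sum_{Q\text{ of side }2^{-k}}\phi_Q(\theta)\,\zeta_Q ,
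\end{equation}
where the $\zeta_Q$ are independent and uniform on $[-1,1]^p$. Depending on the context, $\R^p$ stands for $\R^n$ or for $\R^{n\times m}$. All realisations lie in one compact subset of $C^\infty(\Theta;\R^p)$. A property that holds almost surely after this perturbation, whatever the unperturbed data, is prevalent in the sense of \cite{HSY}.

The field has many more degrees of freedom of subexponential size than an input of length $N$. The following lemma turns this observation into an estimate.

\begin{lemma}\label{lem:random}
Let $\eta,\kappa>0$. For each large $N$, consider a deterministic family of at most $e^{N^3}$ pairs $(S,G)$, where $S\subset\Theta$ is a cube of side $N^{-\kappa}$ and $G\subset S\times\R^p$ is a Borel set. Suppose that for every $\theta\in S$ there is a direction such that each line in this direction meets $\{w:(\theta,w)\in G\}$ in a set of diameter at most $Ce^{-\eta N}$. Then, almost surely, for all large $N$ and all pairs of the family,
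\[
 \mu\{\theta\in S:(\theta,\omega(\theta))\notin G\}>2e^{-\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $k$ be minimal with $2^{-k}\le N^{-\kappa-5}$, and condition on all $\zeta_Q$ of levels other than $k$. For large $N$, at least $N^4$ cubes $Q$ of level $k$ lie in $S$, and they cover at least half of it. Let $Y_Q$ be the fraction of the volume of the central cube of $Q$ on which $(\theta,\omega(\theta))\in G$. The $Y_Q$ are conditionally independent. At each point of a central cube, $\omega(\theta)$ is uniform on a cube of side $2ae^{-k^2}$. By Fubini's theorem, the mean of $Y_Q$ is therefore at most $Ce^{k^2-\eta N}$, which is below $1/4$ because $k=O(\log N)$.

By Hoeffding's inequality, the average of the $Y_Q$ exceeds $1/2$ with probability at most $e^{-N^4/8}$. If it does not, the set in the statement has measure at least $cN^{-\kappa d}$. A union bound and the Borel--Cantelli lemma complete the proof.
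\end{proof}

\section{Growth of the finite horizon cost}\label{sec:linear}
In this section, $x_t$ solves \eqref{eq:lin} with $x_0=\xi(\theta)$. We consider the linear-quadratic instance of the problem in \cite{FS},
\[
 \bar J_N(\xi,u,\mu)=\int_\Theta\Big(\sum_{t=0}^{N-1}\big(|x_t|^2+|u_t|^2\big)+|x_N|^2\Big)\diff\mu(\theta),
 \qquad \bar V_N(\xi,\mu)=\inf_u\bar J_N(\xi,u,\mu).
\]

\subsection{Assumptions}
With several inputs, the spectrum alone cannot always determine the cost. For instance, if $B=[\,b\ \ Ab\,]$, an impulse in the first channel is cancelled by the second one in a single step. We exclude such relations between the channels, including those that hold only up to exponentially small errors.

\begin{assumption}\label{as:inputs}
For every $\eta>0$, the following holds for large $N$. If $P\in\cP_N$ and $K>0$ satisfy $\|P\|_{\D_1}\le K$, and $|P[\theta]|\le K$ outside a set of $\mu$-measure at most $2e^{-\sqrt N}$, then $\|P\|_\Sigma\le e^{\eta N}K$.
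\end{assumption}

\begin{lemma}\label{lem:concrete}
Assumption~\ref{as:inputs} holds
\begin{enumerate}
\item if $m=1$ and every pair $(A(\theta),B(\theta))$ is stabilisable;
\item almost surely for the ensemble $(A,B+\omega)$, for any $m$ and any continuous $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
By scaling, it suffices to consider $P\in\cP_N$ with $\|P\|_{\D_1}<\|P\|_\Sigma=1$ and to show that $|P[\theta]|\ge e^{-\eta N}$ on a set of measure greater than $2e^{-\sqrt N}$.

Choose $\theta_0$ and an eigenvalue $z_0$ of $A(\theta_0)$ with $|P(z_0)|=1$, so that $|z_0|>1$. Let $S_P\subset\Theta$ be a cube of side $N^{-3n}$ containing $\theta_0$. For $\theta\in S_P$ we have $|\det(z_0-A(\theta))|\le CN^{-3n}$. Hence $A(\theta)$ has an eigenvalue $\lambda$ with $|\lambda-z_0|\le CN^{-3}$. Iterating the last inequality in \eqref{eq:BW} on $E_1$ and using Taylor's formula, we get $|P(\lambda)-P(z_0)|\le e^{C/N}-1$. Thus $|P(\lambda)|\ge1/2$ for large $N$. Moreover, for any eigenvalue $\lambda$ of $A(\theta)$ with unit left eigenvector $\psi$,
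\begin{equation}\label{eq:left}
 |P[\theta]|\ge|\psi P[\theta]|=|\psi B(\theta)P(\lambda)| .
\end{equation}

In the first case, the Hautus test and compactness give a $c>0$ such that $|\psi B(\theta)|\ge c$ whenever $|\lambda|\ge1-c$. Therefore $|P[\theta]|\ge c/2$ on $S_P$, which has measure at least $cN^{-3nd}$.

In the second case, choose an $e^{-\eta N}$-net of the set of polynomials under consideration, with respect to the norm $\|\cdot\|_\Sigma$ and with $e^{O(N^2)}$ elements. Let $L$ be a deterministic bound for $\|B+\omega\|$. For a net point $\tilde P$, let $G_{\tilde P}$ consist of the $(\theta,w)\in S_{\tilde P}\times\R^{n\times m}$ with
\[
 |\psi(B(\theta)+w)\tilde P(\lambda)|<(L+1)e^{-\eta N}
\]
for all eigenvalues $\lambda$ of $A(\theta)$ and all corresponding unit left eigenvectors $\psi$. This set is relatively open. For each $\theta\in S_{\tilde P}$, one such pair has $|\tilde P(\lambda)|\ge1/2$, and hence $|\psi_i\tilde P_j(\lambda)|\ge c$ for some $i,j$. So Lemma~\ref{lem:random} applies with the direction of the entry $w_{ij}$. If $\|P-\tilde P\|_\Sigma\le e^{-\eta N}$, $\theta\in S_{\tilde P}$ and $(\theta,\omega(\theta))\notin G_{\tilde P}$, then \eqref{eq:left} for the perturbed ensemble gives $|P[\theta]|\ge e^{-\eta N}$. It remains to let $\eta$ run through the positive rationals.
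\end{proof}

\subsection{Analytic continuation of the initial state}
Fix $R\ge1$. This section needs only $R=1$, but larger values will occur for nonlinear ensembles. Write $g=g_{E_R}$, and define on the Riemann sphere
\[
 h(z)=|z|e^{-g(z)},\qquad h(\infty)=\capa E_R,\qquad \Omega_r=\{h>r\}.
\]
The function $h$ is continuous and satisfies $h(z)\le|z|$, with equality on $E_R$. So $\Omega_r$ is an open subset of $\{|z|>r\}$ that contains all eigenvalues of modulus greater than $r$.

\begin{definition}\label{def:rate}
A profile $\xi$ is \emph{continuable at level} $r\ge R$ if there is a holomorphic $F\colon\Omega_r\to\C^m$, with $F(\infty)=0$ if $\infty\in\Omega_r$, such that for every $\theta$ the function
\[
 X_\theta(z)=(z-A(\theta))^{-1}\big(\xi(\theta)-B(\theta)F(z)\big)
\]
has no pole in $\Omega_r$. We denote the infimum of these levels by $r_R(\xi)$.
\end{definition}

This is modelled on the frequency domain description of stabilisable states in \cite{Hau}. Here $F$ must be the same for all members, but it is required only on $\Omega_r$ and not on the whole exterior of a disc. The choice $F=0$ shows that $R\le r_R(\xi)\le\max\{R,\rho\}$. We first turn a continuation into an input.

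\begin{lemma}\label{lem:upper}
Let $r>r_R(\xi)$. For all large $N$ there is an input, with $u_t=0$ for $t\ge N$, such that
\[
 |x_t|+|u_t|\le r^NR^{t-N}\qquad\text{for all }\theta\in\Theta\text{ and }0\le t\le N .
\]
\end{lemma}
\begin{proof}
Choose $R\le r_0<r_1<\dots<r_5<r$ such that $\xi$ has a continuation $F$ at level $r_0$ and $\capa E_R\notin[r_1,r_2]$. Let $\chi$ be a smooth function on the sphere which is supported in $\{h>r_1\}$ and equals one near $\{h\ge r_2\}$. Then $\chi F$, extended by zero, is smooth and is $O(1/|z|)$ at infinity. Furthermore, $\bar\partial(\chi F)$ is supported in a compact subset of $\C$ on which $h\le r_2$. By \eqref{eq:hormander}, applied to each component, $\bar\partial w=z^N\bar\partial(\chi F)$ has a solution with
\[
 \int_\C|w|^2e^{-2(N-1)g}(1+|z|^2)^{-2}\le Cr_2^{2N}.
\]
The function $P=w-z^N\chi F$ is entire, and $|P|^2(1+|z|)^{-2N-2}$ is integrable. Hence $P$ is a polynomial of degree less than $N$.

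Fix a positive $\tau<(r_4-r_3)/(2n+2)$ so small that $r_4+\tau\le r_5$ and that $r_2e^g<r_3-\tau$ within distance $2\tau$ of $E_R$. On this neighbourhood, the $L^2$ norm of $w$ is at most $Cr_5^N$, and $h>r_2$ at all of its points with $|z|\ge r_3-\tau$. Apply the mean value inequality on discs of radius $\tau$, once to $P$ and once to $w=P+z^NF$. For $z$ within distance $\tau$ of $E_R$, this yields
\begin{equation}\label{eq:pointwise}
 |P(z)|\le Cr_5^N\quad\text{if }|z|\le r_4,\qquad
 |P(z)+z^NF(z)|\le Cr_5^N\quad\text{if }|z|\ge r_3 .
\end{equation}

Given $\theta$, there is an $s\in[r_3,r_4]$ that differs by more than $\tau$ from the modulus of every eigenvalue of $A=A(\theta)$. Let $\gamma_-$ and $\gamma_+$ bound the unions of the discs of radius $\tau$ around the eigenvalues of modulus below and above $s$, respectively. Their lengths, and the resolvent on them, are bounded uniformly in $\theta$. Since $X_\theta$ has no pole inside $\gamma_+$,
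\[
 2\pi i\,\big(A^N\xi+P[\theta]\big)=\oint_{\gamma_-}(z-A)^{-1}\big(z^N\xi+BP(z)\big)\diff z
 +\oint_{\gamma_+}(z-A)^{-1}B\big(z^NF(z)+P(z)\big)\diff z .
\]
By \eqref{eq:pointwise}, the right-hand side has norm at most $Cr_5^N$. Let the coefficients of $P_u$ be the real parts of those of $P$. As $A$, $B$ and $\xi$ are real, \eqref{eq:final} gives $|x_N|\le Cr_5^N$. Cauchy's estimates on $\D_R$ give $|u_t|\le Cr_5^NR^{t-N}$. Finally, Lemma~\ref{lem:twopoint} with $p_t=R^{N-t}x_t$ and $M=A/R$ shows that $|x_t|\le CN^nr_5^NR^{t-N}$. The claim follows since $r_5<r$.
\end{proof}

For the converse we allow exceptional members, as the nonlinear problem will require. For $r\ge R$, we say that $\xi$ \emph{can be held at rate $r$ until time $N$} if there is a $P\in\cP_{N-1}$ with
\begin{equation}\label{eq:held}
 \|P\|_{\D_R}\le r^N\qquad\text{and}\qquad|A(\theta)^N\xi(\theta)+P[\theta]|\le r^N\quad\text{for most }\theta .
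\end{equation}

\begin{lemma}\label{lem:lower}
Let Assumption~\ref{as:inputs} hold.
\begin{enumerate}
\item If $\xi$ can be held at rate $r$ until time $N$ for all large $N$, then $r\ge r_R(\xi)$.
\item If $\xi$ is an impulse, then $r_R(\xi)=\capa E_R$, and infinitely many $N$ suffice in the first statement.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P_N$ satisfy \eqref{eq:held}, and write $x^{(N)}=A^N\xi+P_N[\theta]$. The polynomial $D_N=P_{N+1}-zP_N\in\cP_N$ satisfies $D_N[\theta]=x^{(N+1)}-Ax^{(N)}$ and $\|D_N\|_{\D_R}\le Cr^N$. Assumption~\ref{as:inputs} therefore gives $\|D_N\|_{E_R}\le C(re^\eta)^N$ for every $\eta>0$ and large $N$. By \eqref{eq:BW},
\[
 \Big|\frac{P_{N+1}(z)}{z^{N+1}}-\frac{P_N(z)}{z^N}\Big|\le\frac{C}{|z|}\Big(\frac{re^\eta}{h(z)}\Big)^N .
\]
Hence $-P_N/z^N$ converges locally uniformly on $\Omega_r$ to a holomorphic function $F$, and $F(\infty)=0$ if $\infty\in\Omega_r$.

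By the Borel--Cantelli lemma, $\mu$-almost every $\theta$ satisfies $|x^{(N)}|\le r^N$ for all but finitely many $N$. For such a $\theta$, let $\lambda\in\Omega_r$ be an eigenvalue of $A=A(\theta)$, let $\Pi$ be its spectral projection, and let $\gamma$ be a small circle around it. Since $|\lambda|>r$,
\[
 \frac1{2\pi i}\oint_\gamma(z-A)^{-1}\big(\xi+Bz^{-N}P_N(z)\big)\diff z=\big(A|_{\operatorname{im}\Pi}\big)^{-N}\Pi x^{(N)}\longrightarrow0 .
\]
Thus all residues of $X_\theta$ at eigenvalues in $\Omega_r$ vanish. These $\theta$ are dense, and integrals of $X_\theta$ over a fixed circle that avoids the spectrum are continuous in $\theta$. So the residues vanish for every $\theta$. The identity $\oint_\gamma(z-\lambda)^kX_\theta\diff z=(A-\lambda)^k\oint_\gamma X_\theta\diff z$ for $k\ge0$ shows that the entire principal part vanishes. This proves the first statement.

Now let $\xi=Bv$, and let $P$ satisfy \eqref{eq:held}. The polynomial $P^+=z^Nv+P$ has $P^+[\theta]=A^N\xi+P[\theta]$ and $\|P^+\|_{\D_R}\le Cr^N$. Assumption~\ref{as:inputs} and \eqref{eq:BW} give
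\[
 |v|(\capa E_R)^N\le\|P^+\|_{E_R}\le C(re^\eta)^N
\]
if $N$ is large. If \eqref{eq:held} can be met for infinitely many $N$, it follows that $r\ge\capa E_R$. By Lemma~\ref{lem:upper}, this applies to every $r>r_R(\xi)$. Conversely, $F=v$ is a continuation at level $r=\capa E_R$, because then $\infty\notin\Omega_r$.
\end{proof}

\subsection{Growth results}
The two lemmas with $R=1$ combine to our first main result.

\begin{theorem}\label{thm:linear}
Under Assumptions~\ref{as:basic} and~\ref{as:inputs}, every profile $\xi$ satisfies
\[
 \limsup_{N\to\infty}\bar V_N(\xi,\mu)^{1/(2N)}=r_1(\xi).
\]
If $\xi$ is an impulse, then
\[
 \lim_{N\to\infty}\bar V_N(\xi,\mu)^{1/(2N)}=\capa(\Sigma\cup\D_1).
\]
\end{theorem}
\begin{proof}
For $r>r_1(\xi)$, Lemma~\ref{lem:upper} gives $\bar V_N\le(N+1)r^{2N}$ for large $N$. For the lower bounds, note that $\bar V_N\ge\int|\xi|^2\diff\mu>0$, so all limit points are at least one. Let $1\le s<r$, and suppose that $\bar J_N(\xi,u,\mu)\le s^{2N}$. Then $\|P_u\|_{\D_1}\le Ns^N$, and Markov's inequality gives $\mu\{|x_N|>r^N\}\le(s/r)^{2N}$. If $N$ is large, $\xi$ can therefore be held at rate $r$ until time $N$. Both claims now follow from Lemma~\ref{lem:lower}.
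\end{proof}

By Lemma~\ref{lem:sets}, the rate for an impulse is smaller than $\rho$ unless $\Sigma$ contains the whole circle $|z|=\rho$. This gain requires knowledge of the horizon.

\begin{corollary}\label{cor:fixed}
Under Assumptions~\ref{as:basic} and~\ref{as:inputs}, let $\xi=Bv$ be an impulse. Then every infinite input sequence $u$ satisfies $\limsup_N\bar J_N(\xi,u,\mu)^{1/(2N)}\ge\rho$.
\end{corollary}
\begin{proof}
Otherwise there are $1<s<r<\rho$ with $\bar J_N\le s^{2N}$ for large $N$. Then $U(z)=v+\sum_{t\ge0}u_tz^{-t-1}$ converges for $|z|>s$. As in the two preceding proofs, Assumption~\ref{as:inputs} gives $\|z^Nv+P_u\|_\Sigma\le r^N$ for large $N$. Dividing by $z^N$ shows that $U$ vanishes on $\Sigma\cap\{|z|>r\}$. This set is nonempty and has no isolated point by Lemma~\ref{lem:sets}. Hence $U=0$, which contradicts $U(\infty)=v$.
\end{proof}

\begin{example}\label{ex:scalar}
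Let $x_+=\theta x+u$ with $\theta$ uniform on $[0,\rho]$. For $R\le\rho$, the map $z\mapsto z+R^2/z$ sends the complement of $E_R$ conformally onto that of $[-2R,\rho+R^2/\rho]$. The capacity of an interval is a quarter of its length, so
\begin{equation}\label{eq:spike}
 \capa E_R=\frac{(\rho+R)^2}{4\rho}.
\end{equation}
The profile $\xi=1$ thus has the rate $(\rho+1)^2/(4\rho)$. For other profiles, Definition~\ref{def:rate} asks for an analytic continuation of $\xi$ from $(r,\rho]$ to $\Omega_r$. For instance, $\xi(\theta)=\sqrt{\rho-\theta}$ has none for any $r<\rho$, so its upper rate is $\rho$, as it is without control.
\end{example}

\section{The infinite horizon value of nonlinear ensembles}\label{sec:nonlinear}
We now let $x_t$ solve \eqref{eq:nonlin} with $x_0=\varepsilon\xi(\theta)$, and we write $y_t=(x_t,u_t)$. For a discount factor $\beta\in(0,1)$ and a Borel stage cost $\ell$, define
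\[
 \bar V^\beta(\varepsilon\xi,\mu)=\inf_u\int_\Theta\sum_{t=0}^\infty\beta^t\ell(x_t,u_t,\theta)\diff\mu(\theta).
\]
Our aim is the order of this value as $\varepsilon\downarrow0$.

\subsection{Assumptions}
We take a stage cost that is quadratic near the equilibrium and saturates in the state. In particular, the value is finite.

\begin{assumption}\label{as:nonlin}
The map $f$ is continuous and $f(0,0,\theta)=0$. On a neighbourhood of the origin that is independent of $\theta$, it is differentiable in $y=(x,u)$, and its Jacobian is Lipschitz in $y$, uniformly in $\theta$. The Jacobian at the origin is $[\,A(\theta)\ \ B(\theta)\,]$. Moreover,
\[
 c\min\{1,|y|^2\}\le\ell(x,u,\theta)\le C\big(\min\{1,|x|^2\}+|u|^2\big).
\]
\end{assumption}

We record when the linearisation is accurate. Let $x^{\rm lin}_t$ solve \eqref{eq:lin} with the same initial state and input as $x_t$. Suppose that $R^2\ge\rho$, that $t\le N$, and that $|y_s|\le bR^{s-N}$ for all $s<t$, with $b$ small. Variation of constants and \eqref{eq:powers} give
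\begin{equation}\label{eq:remainder}
 |x_t-x_t^{\rm lin}|\le CN^n\sum_{s<t}\rho^{t-s}b^2R^{2(s-N)}\le CN^{n+1}b^2R^{2(t-N)} .
\end{equation}

The next assumption is used only if $\beta\rho>1$. By the Perron--Frobenius theorem, it holds for example if all $A(\theta)$ are nonnegative and primitive.

\begin{assumption}\label{as:dominant}
For some $\theta_*\in\Theta$, the number $\rho$ is an algebraically simple eigenvalue of $A(\theta_*)$, and all other eigenvalues of $A(\theta_*)$ have smaller modulus.
\end{assumption}

We denote a corresponding real unit eigenvector by $e_*$. Let $q(x,u)=|u|^2$. If $B(\theta_*)$ is injective, we also allow $q(x,u)=|x|^2$, which preserves a control-affine structure. With the $\R^n$-valued field \eqref{eq:field}, define
\[
 f_\omega(x,u,\theta)=f(x,u,\theta)+q(x,u)\,\omega(\theta).
\]
This ensemble satisfies Assumption~\ref{as:nonlin} and has the same linearisation as $f$.

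\subsection{The effect of quadratic terms}
We show that the condition $R^2\ge\rho$ in \eqref{eq:remainder} reflects an actual restriction on the inputs. In this subsection, Assumptions~\ref{as:nonlin} and~\ref{as:dominant} hold, $\eta>0$ is fixed, and $\delta=e^{-\eta N}$.

\begin{lemma}\label{lem:sensitive}
Fix $L>0$, and let $N$ be large. Let $\theta$ lie in a cube of side $1/N$ that contains $\theta_*$, and fix any $x_0$. Suppose that $|u_t|\le2\delta^3$ for all $t<N$, and that $|u_s|\ge\frac12\delta\rho^{(s-N)/2}$ for some $s<N$. Consider the set of $w\in\R^n$ with $|w|\le L$ for which the solution of
\[
 x_{t+1}=f(x_t,u_t,\theta)+q(x_t,u_t)\,w
\]
satisfies $|x_t|\le2\delta^3$ for all $t\le N$. Every line parallel to $e_*$ meets this set in a set of diameter at most $C\delta$.
\end{lemma}
\begin{proof}
Let $w$ and $w+\tau e_*$ belong to the set, where $\tau>0$, and let $x_t$ and $x_t+\Delta_t$ be their trajectories. By the mean value theorem in integral form,
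\[
 \Delta_0=0,\qquad\Delta_{t+1}=M_t\Delta_t+\tau q(x_t,u_t)e_*,\qquad\|M_t-A(\theta_*)\|\le C/N .
\]
Let $\psi$ be the left eigenvector of $A(\theta_*)$ for $\rho$ with $\psi e_*=1$. Choose a norm $|\cdot|_*$ on $\ker\psi$ in which $A(\theta_*)$ has operator norm less than $\rho$. For large $N$, each $M_t$ maps the convex cone
\[
 \{\sigma e_*+p:\ p\in\ker\psi,\ |p|_*\le\sigma\}
\]
into itself, and $\psi M_t\Delta\ge(\rho-C/N)\psi\Delta$ on this cone. The cone contains $e_*$ and $q$ is nonnegative, so it contains all $\Delta_t$. Consequently,
\[
 C\delta^3\ge\psi\Delta_N\ge c\,\tau\sum_{t<N}\rho^{N-t}q(x_t,u_t).
\]
It remains to show that the last sum is at least $c\delta^2$. For $q=|u|^2$, the term $t=s$ suffices. For $q=|x|^2$, the injectivity of $B(\theta_*)$ and the recursion give $|u_s|\le C(|x_s|+|x_{s+1}|)$. The two bounds on $|u_s|$ force $s\le N-2$ for large $N$, so the terms $t=s$ and $t=s+1$ suffice.
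\end{proof}

\begin{lemma}\label{lem:envelope}
Let $\xi$ be a profile. Almost surely, the following holds for all large $N$, all $\varepsilon\in[0,1]$ and all inputs. If the trajectories of $f_\omega$ starting at $\varepsilon\xi$ satisfy $\max_{t\le N}|y_t|\le\delta^3$ for most $\theta$, then
\begin{equation}\label{eq:envelope}
 |u_t|\le\delta\rho^{(t-N)/2}\qquad\text{for all }t<N .
\end{equation}
\end{lemma}
\begin{proof}
Consider all $(\varepsilon,u_0,\dots,u_{N-1})$ with $\varepsilon\in[0,1]$ and $|u_t|\le\delta^3$ that violate \eqref{eq:envelope}. This set has an $e^{-N^{3/2}}$-net with $e^{O(N^{5/2})}$ elements. Let $S\subset\Theta$ be a cube of side $1/N$ containing $\theta_*$, and let $L$ be a deterministic bound for $|\omega|$. For a net point $(\tilde\varepsilon,\tilde u)$, let $G$ be the closed set of $(\theta,w)\in S\times\R^n$ such that $w$ belongs to the set of Lemma~\ref{lem:sensitive}, with the initial state $\tilde\varepsilon\xi(\theta)$ and the input $\tilde u$. By that lemma, the pairs $(S,G)$ satisfy the hypotheses of Lemma~\ref{lem:random}.

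Suppose now that $(\varepsilon,u)$ is a counterexample to the claim, and choose a nearest net point. The maps $f+qw$ with $|w|\le L$ are uniformly Lipschitz near the origin. Hence, for every $\theta$ with $\max_{t\le N}|y_t|\le\delta^3$, induction shows that the two trajectories differ by at most $C^Ne^{-N^{3/2}}\le\delta^3$ up to time $N$. So $(\theta,\omega(\theta))\in G$ for all $\theta\in S$ outside a set of measure $e^{-\sqrt N}$. By Lemma~\ref{lem:random}, almost surely this happens for only finitely many $N$.
\end{proof}

\subsection{Scaling results}
We can now prove our second main result.

\begin{theorem}\label{thm:nonlinear}
Let Assumptions~\ref{as:basic} and~\ref{as:nonlin} hold, let $\xi$ be a profile, and put
\[
 R=\max\{\beta^{-1/2},\rho^{1/2}\},\qquad\alpha=\frac{\log(1/\beta)}{\log r_R(\xi)} .
\]
Then
\begin{equation}\label{eq:exponent}
 \liminf_{\varepsilon\downarrow0}\frac{\log\bar V^\beta(\varepsilon\xi,\mu)}{\log\varepsilon}\ge\alpha .
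\end{equation}
If Assumption~\ref{as:inputs} holds as well, then \eqref{eq:exponent} is an equality
\begin{enumerate}
\item for every $f$, if $\beta\rho\le1$;
\item almost surely for $f_\omega$ in place of $f$, if $\beta\rho>1$, Assumption~\ref{as:dominant} holds, and $r_R(\xi)>R$.
\end{enumerate}
If $\xi$ is an impulse, the last condition in the second case is automatic, and in both cases
\[
 \lim_{\varepsilon\downarrow0}\frac{\log\bar V^\beta(\varepsilon\xi,\mu)}{\log\varepsilon}=\frac{\log(1/\beta)}{\log\capa(\Sigma\cup\D_R)} .
\]
\end{theorem}
\begin{proof}
\underline{Upper bound on the value} Let $r>r_R(\xi)$ and $\eta>0$. For small $\varepsilon$, let $N$ be the largest integer with $\varepsilon r^N\le\delta=e^{-\eta N}$. Apply $\varepsilon$ times the input from Lemma~\ref{lem:upper}, so that $|x^{\rm lin}_t|+|u_t|\le\delta R^{t-N}$ for $t\le N$. Since $N^{n+1}\delta\to0$, induction with \eqref{eq:remainder} shows that $|y_t|\le2\delta R^{t-N}$ for all $t\le N$ and all $\theta$. From time $N$ on, the input is zero and the stage cost is bounded. Using $R^{-2}\le\beta$, we find that every member has a total cost of at most
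\[
 C\sum_{t<N}\beta^t\delta^2R^{2(t-N)}+C\sum_{t\ge N}\beta^t\le C\beta^N(N\delta^2+1)\le C\beta^N .
\]
As $N=\log(1/\varepsilon)/(\log r+\eta)+O(1)$, letting $r\downarrow r_R(\xi)$ and $\eta\downarrow0$ proves \eqref{eq:exponent}.

\underline{Lower bound on the value} If $r_R(\xi)=R$ in the first case, then $\alpha=2$, and the cost at time zero already gives $\bar V^\beta\ge c\varepsilon^2$. We may therefore assume that $r_R(\xi)>R$. In the second case, we fix a realisation of $\omega$ for which Lemma~\ref{lem:envelope} holds for all rational $\eta>0$.

Let $\alpha'>\alpha$. Choose $r\in(R,r_R(\xi))$ with $\beta r^{\alpha'}>1$, and then a rational $\eta>0$ with $e^{7\eta}<\beta r^{\alpha'}$ and $e^\eta R<r$. Given $\varepsilon$, define $N$ by $r^{-N}\le\varepsilon<r^{1-N}$, and put $\delta=e^{-\eta N}$. We claim that, for small $\varepsilon$,
\begin{equation}\label{eq:claim}
 \bar V^\beta(\varepsilon\xi,\mu)\le\varepsilon^{\alpha'}\quad\Longrightarrow\quad\xi\text{ can be held at rate $r$ until time $N$.}
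\end{equation}

Indeed, the left-hand side provides an input with cost at most $\beta^N\delta^7$. By Markov's inequality, outside a set of measure $CN\delta\le e^{-\sqrt N}$ we have
\begin{equation}\label{eq:small}
 |y_t|\le\delta^3\beta^{(N-t)/2}\qquad\text{for all }t\le N .
\end{equation}
It follows that
\[
 |u_t|\le\delta R^{t-N}\qquad\text{for all }t<N .
\]
In the first case $R=\beta^{-1/2}$, and this is contained in \eqref{eq:small}. In the second case $R=\rho^{1/2}$, and it is Lemma~\ref{lem:envelope}.

Next, we transfer this bound to the states. Let $\theta$ satisfy \eqref{eq:small}, and put $p_t=R^{N-t}x_t$. Then $|p_0|\le C(R/r)^N\le\delta$ and $|p_N|\le\delta$. Moreover,
\[
 p_{t+1}=R^{-1}A(\theta)p_t+b_t,\qquad|b_t|\le CR^{N-t}\big(|u_t|+|y_t|^2\big)\le C\delta(1+|p_t|).
\]
Lemma~\ref{lem:twopoint} gives $\max_t|p_t|\le CN^n\delta(1+\max_t|p_t|)$, and hence $\max_t|p_t|\le CN^n\delta$ for large $N$. We can now use \eqref{eq:remainder} with $b=CN^n\delta$ to obtain
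\[
 |\varepsilon A(\theta)^N\xi(\theta)+P_u[\theta]|=|x_N^{\rm lin}|\le\delta^3+CN^{3n+1}\delta^2\le1 .
\]
Also, $\|P_u\|_{\D_R}\le N\delta\le1$. Since $1/\varepsilon\le r^N$, the polynomial $P_u/\varepsilon$ satisfies \eqref{eq:held}. This proves \eqref{eq:claim}.

Because $r<r_R(\xi)$, Lemma~\ref{lem:lower} shows that the left-hand side of \eqref{eq:claim} cannot hold for all small $\varepsilon$. For an impulse, it cannot even hold along a sequence $\varepsilon\downarrow0$. Letting $\alpha'\downarrow\alpha$ gives equality in \eqref{eq:exponent} and, for an impulse, the existence of the limit. Finally, an impulse has $r_R(\xi)=\capa E_R$ by Lemma~\ref{lem:lower}, and for $R=\rho^{1/2}$ this exceeds $R$ by Lemma~\ref{lem:sets}.
\end{proof}

\begin{remark}\label{rem:linear}
If $f$ is linear, then $x_t=x_t^{\rm lin}$, and the condition $R^2\ge\rho$ is not needed. Under Assumption~\ref{as:inputs}, the same proof then gives the exact exponent for every $\beta$, with $R=\beta^{-1/2}$. In the second case of Theorem~\ref{thm:nonlinear}, quadratic terms of arbitrarily small amplitude thus replace the disc of radius $\beta^{-1/2}$ by the larger one of radius $\rho^{1/2}$.
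\end{remark}

\begin{remark}\label{rem:minmax}
Our upper bounds hold for each member separately, whereas our lower bounds concern the average. Theorems~\ref{thm:linear} and~\ref{thm:nonlinear} therefore remain true if the integral over $\Theta$ is replaced by the supremum over $\Theta$.
\end{remark}

\begin{remark}\label{rem:samples}
Let $\hat\mu$ be an empirical measure whose atoms have a jointly stabilisable linearisation. For $m=1$, this is the case if the sampled members are stabilisable and no two of them share an eigenvalue of modulus at least one. A stabilising linear feedback for the joint system generates an admissible input, and it stabilises the joint nonlinear system locally and exponentially. Hence $\sup_N\bar V_N(\xi,\hat\mu)<\infty$ and $\bar V^\beta(\varepsilon\xi,\hat\mu)=O(\varepsilon^2)$. In contrast, under the hypotheses of our theorems, an impulse has $\bar V_N(\xi,\mu)\to\infty$, and $\alpha<2$ whenever $\beta\rho^2>1$. The consistency established in \cite{FS} is therefore not uniform in the horizon, and for $\beta\rho^2>1$ the ratio of the sampled to the true discounted value tends to zero at the equilibrium.
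\end{remark}

No random perturbation is needed if the quadratic term has an uncertain coefficient of its own, as in our last example.

\begin{example}\label{ex:logistic}
Consider the logistic ensemble
\[
 x_+=\theta_1x-\theta_2x^2+u,\qquad x_0=\varepsilon,\qquad\ell=\min\{1,x^2\}+u^2,
\]
with $(\theta_1,\theta_2)$ uniform on $[0,\rho]\times[1,2]$ and $\beta\rho>1$. Suppose that an input with $|u_t|\le\delta^3$ violates \eqref{eq:envelope}. Apply Lemma~\ref{lem:sensitive} with $f=\theta_1x+u$, $q=x^2$ and $w=-\theta_2$. For each $\theta_1\ge\rho-1/N$, the values of $\theta_2$ with $\max_{t\le N}|x_t|\le\delta^3$ form a set of diameter at most $C\delta$. So this bound fails on a set of measure at least $c/N$, and the conclusion of Lemma~\ref{lem:envelope} holds for the ensemble itself. The proof of Theorem~\ref{thm:nonlinear} and \eqref{eq:spike} yield
\[
 \bar V^\beta(\varepsilon,\mu)=\varepsilon^{\alpha+o(1)},\qquad\alpha=\frac{\log(1/\beta)}{2\log\big((1+\sqrt\rho)/2\big)} .
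\]
For $\rho=4$ and $\beta=4/9$, we get $\alpha=1$. By Remark~\ref{rem:linear}, the linearised ensemble has the exponent $\log(9/4)/\log(121/64)\approx1.27$. By Remark~\ref{rem:samples}, every finite sample with distinct values of $\theta_1$ has the exponent $2$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We have determined the long horizon cost of unstable linear ensembles with nondegenerate inputs, and, in the two cases of Theorem~\ref{thm:nonlinear}, the order of the discounted infinite horizon value of nonlinear ensembles near an equilibrium. After an impulse, both are given by the capacity of the union of the spectrum with a disc, for the average as well as for the worst-case cost. The radius of the disc records the discount factor and the presence of quadratic terms.

Two cases are not settled by our results. For multi-input ensembles that violate Assumption~\ref{as:inputs}, we only have the upper bounds on the cost. The same is true for $\beta\rho>1$ if Assumption~\ref{as:dominant} fails, or if the nonlinearity is prescribed and lacks a structure like that of Example~\ref{ex:logistic}. For negative or complex dominant eigenvalues, the quadratic terms at different times can cancel, and we do not know the exact exponent.

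\end{document}
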